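# A short proof of Gleser's minimaxity theorem for a normal mean with unknown covariance matrix

Claude

*Autonomous unpublished manuscript*

Let $X$ be $p$-variate normal, $p\ge3$, with unknown mean $\theta$ and unknown covariance matrix $\Sigma$. Let $W$ be an independent Wishart matrix with parameter $\Sigma$ and $n$ degrees of freedom, where $n^*=n-p-1\ge1$. Under quadratic loss with a known positive definite matrix $Q$, Gleser (1979) showed that certain estimators of the form

$$\delta_{k,h}=[I-kh(X'W^{-1}X)\lambda_1(QW/n^*)Q^{-1}W^{-1}]X$$

dominate $X$ when $0<k\le k_{n,p}$. Here $\lambda_1$ is the smallest characteristic root, and $k_{n,p}$ is an implicitly defined constant that he evaluated by simulation. We give a short proof based on integration by parts. It yields strict domination for

$$0<k\le \frac{2n^*[(p-2)n^*-2]}{(n^*+2)^2},$$

provided that $th(t)$ is nondecreasing, lies in $[0,1]$ and is not identically zero. This range is shown to contain Gleser's for all such $n$ and $p$.

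*Key words and phrases.* Minimax estimation, shrinkage, Stein's identity, Wishart distribution, smallest characteristic root.

## 1. Introduction

Suppose that $X\sim N_p(\theta,\Sigma)$ and $W\sim\mathcal W_p(n,\Sigma)$ are independent, with $\theta$ and the positive definite matrix $\Sigma$ both unknown. Throughout, $p\ge3$ and $n^*=n-p-1\ge1$. An estimate $\delta$ of $\theta$ incurs the loss

$$L(\delta;\theta,\Sigma)=(\delta-\theta)'Q(\delta-\theta)/\operatorname{tr}(Q\Sigma),\tag{1.1}$$

where $Q$ is known and positive definite. The estimator $X$ is minimax, so any estimator that dominates it is minimax too.

Berger, Bock, Brown, Casella and Gleser (1977) improved on $X$ by the case $h(t)=1/t$ of

$$\delta_{k,h}(X,W)=[I_p-kh(X'W^{-1}X)\lambda_1(QW/n^*)Q^{-1}W^{-1}]X,\tag{1.2}$$

where $\lambda_1$ denotes the smallest characteristic root. Theorem 1.1 of Gleser (1979) extends this to nonnegative, absolutely continuous $h$ such that

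(i) $th(t)$ is nondecreasing; (ii) $\sup_t th(t)=1$; (iii) $h$ is nonincreasing.

It asserts that $\delta_{k,h}$ dominates $X$ for $0<k\le k_{n,p}$, where $k_{n,p}$ solves his equation (2.27). The proof decomposes the Wishart matrix into independent parts and applies a correlation inequality four times. It then invokes the argument of Berger et al. (1977) to remove $\Sigma$. Positivity of $k_{n,p}$ is checked by simulation.

Analytic treatments of this problem by means of the Wishart identity of Stein and Haff (see Haff (1979)) are due to Berger and Haff (1983) and Gleser (1986). The latter obtains unbiased estimates of risk for estimators defined through a seed function. We also use that identity. The point of our proof is to apply it to one and the same function on two spaces: the whole space, and the hyperplane orthogonal to the standardized observation. A linear combination of the two results gives part (a) below.

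**Theorem 1.1.** *Let $p\ge3$ and $n^*\ge1$, and put*

$$K_{n,p}=\frac{2n^*[(p-2)n^*-2]}{(n^*+2)^2}.\tag{1.3}$$

(a) *Suppose that $th(t)$, $t>0$, is nondecreasing, lies in $[0,1]$ and is not identically zero. If $0<k\le K_{n,p}$, then $\delta_{k,h}$ has strictly smaller risk than $X$ at every $(\theta,\Sigma)$, and so is minimax.*

(b) *If Gleser's constant $k_{n,p}$ is positive, then $k_{n,p}<K_{n,p}$.*

Together, (a) and (b) give Gleser's theorem in full, with a longer interval for $k$ and without (iii) or absolute continuity.

## 2. Proof of Theorem 1.1

Put $m=n^*+2$ and $a=k/n^*$. Let $Y=\Sigma^{-1/2}X$, $\eta=\Sigma^{-1/2}\theta$ and $V=\Sigma^{-1/2}W\Sigma^{-1/2}$. We may take $V=Z'Z$, where $Z$ is an $n\times p$ matrix of independent standard normal variables, independent of $Y$. Write

$$w=V^{-1}Y,\qquad t=Y'w=X'W^{-1}X,\qquad h=h(t),$$

$$\lambda=\lambda_1(QW)=\min\{|Zx|^2:\ x'\Sigma^{-1/2}Q^{-1}\Sigma^{-1/2}x=1\},\tag{2.1}$$

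and let $u$ attain this minimum, so that $\lambda=u'Vu$.

Let $\Delta$ be the risk of $\delta_{k,h}$ minus that of $X$, multiplied by $\operatorname{tr}(Q\Sigma)$. We begin as Berger et al. (1977) and Gleser (1979) do. Expanding the loss, and using $\lambda Q^{-1}\le W$ and $th\le1$, we get

$$\begin{aligned}\Delta&=E[a^2\lambda^2h^2X'W^{-1}Q^{-1}W^{-1}X-2a\lambda h\,(X-\theta)'W^{-1}X]\\&\le a^2A-2aS,\end{aligned}\tag{2.2}$$

where $A=E[\lambda h]$ and $S=E[\lambda h\,(Y-\eta)'w]$. We shall show that

$$m^2S\ge[(p-2)n^*-2]A+2U,\qquad\text{where } U=E[h|u|^2].\tag{2.3}$$

Since $h>0$ for large $t$, we have $U>0$. Part (a) then follows, because (2.2) and (2.3) give

$$\Delta\le a(a-K_{n,p}/n^*)A-4aU/m^2<0.$$

*Regularity.* Let $c$ denote constants that do not depend on $(Y,Z)$. Then

$$\lambda\le c\operatorname{tr}V,\qquad |u|\le c,\qquad h\le 1/t\le|Y|^{-2}\operatorname{tr}V,\qquad |w|^2\le t\operatorname{tr}V^{-1}.\tag{2.4}$$

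Now $E|Y|^{-2}<\infty$ because $p\ge3$. Also, any polynomial in $Z$ times $\operatorname{tr}V^{-1}$ is integrable. This follows from Hölder's inequality, since $1/(V^{-1})_{jj}\sim\chi^2_m$ with $m\ge3$. Hence the integrands of $A$, $S$ and $U$ have an integrable bound that does not depend on $h$.

It is therefore enough to prove (2.3) when $h$ is smooth and its derivative satisfies $|\dot h(t)|\le c/t^2$. Indeed, replace $r(t)=th(t)$ by $r_\epsilon(t)=E\,r(te^{\epsilon G})$, with $G$ standard normal. This function is smooth, lies in $[0,1]$ and satisfies $0\le t\dot r_\epsilon\le1/\epsilon$. As $\epsilon\to0$ it tends to $r$ off a countable set, so dominated convergence applies. For such smooth $h$, (2.4) makes all the expectations below finite.

*Integration by parts.* We use the identity of Stein (1981). For a normal vector $G$ with mean $\mu$ and identity covariance, it states that

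$$E[(G_i-\mu_i)f(G)]=E[\partial_if(G)],$$

provided that both integrands are integrable and $f$ is locally absolutely continuous on almost every line parallel to the $i$th axis. Applied to $Y$, with $Z$ fixed, it gives

$$S=T-2H,\qquad\text{where } T=E[\lambda h\operatorname{tr}V^{-1}],\quad H=-E[\lambda\dot h|w|^2].\tag{2.5}$$

Applied to $Z$, it gives the following form of the Stein–Haff identity. We write $\langle M,N\rangle=\operatorname{tr}M'N$, and $\nabla$ for the gradient in $Z$.

**Lemma 2.1.** *Let the columns of $B$ be an orthonormal basis of a fixed $q$-dimensional subspace of $\mathbb R^p$, and put $P=B(B'VB)^{-1}B'$. Let $F(Z)$ be locally Lipschitz on the matrices of rank $p$, with $|F|$ and $|\nabla F|(\operatorname{tr}V^{-1})^{-1/2}$ bounded by polynomials in $Z$. Then*

$$qE[F]=E[(n-q-1)F\operatorname{tr}P+\langle\nabla F,ZP\rangle].\tag{2.6}$$

**Proof.** By rotation, assume that $B$ consists of the first $q$ coordinate vectors. For $j\le q$, let $\xi_j$ be the residual of the column $z_j$ of $Z$ after projection on the other $q-1$ of the first $q$ columns. The $j$th column of $ZP$ is $\xi_j/|\xi_j|^2$, and $P_{jj}=|\xi_j|^{-2}\le\operatorname{tr}V^{-1}$.

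As a function of $z_j$, the vector $\xi_j$ is an orthogonal projection of rank $n-q+1$. So $\xi_j/|\xi_j|^2$ has divergence $(n-q-1)P_{jj}$, and its inner product with $z_j$ is $1$. Stein's identity for $F\xi_j/|\xi_j|^2$ now gives

$$E[F]=E[(n-q-1)FP_{jj}+(\nabla_{z_j}F)'\xi_j/|\xi_j|^2].$$

The identity applies because the integrands are bounded by a polynomial times $\operatorname{tr}V^{-1}$, and because the rank stays $p$ as one entry of $Z$ varies (the other $n-1$ rows have rank $p$ almost surely). Summing over $j$ gives (2.6). □

Fix $Y\neq0$ and take $F=\lambda h$. By (2.1), $\lambda$ is locally Lipschitz in $Z$, and hence differentiable almost everywhere. At a point of differentiability it touches the function $Z\mapsto|Zu|^2$ from below, so $\nabla\lambda=2Zuu'$. Also $\nabla t=-2Zww'$. Thus

$$\nabla F=2h\,Zuu'-2\lambda\dot h\,Zww',\qquad \langle\nabla F,ZP\rangle=2h\,u'VPu-2\lambda\dot h\,w'VPw.\tag{2.7}$$

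The growth conditions of the lemma follow from (2.4), $|Zu|^2=\lambda$ and $|Zw|^2=t$. We apply the lemma twice, each time averaging over $Y$ afterwards.

*The whole space.* Here $q=p$ and $P=V^{-1}$, so

$$pA=(m-2)T+2H+2U.\tag{2.8}$$

*The hyperplane orthogonal to $Y$.* Here $q=p-1$, and we have the formula of Khatri (1966),

$$P=V^{-1}-ww'/t.\tag{2.9}$$

To verify it, note that both sides send $Y$ to $0$, and send $Vx$ to $x$ whenever $x\perp Y$.

The last term of (2.7) vanishes, since $w'VP=Y'P=0$. For the other term, $0\le P\le V^{-1}$ gives

$$|PVu|^2\le(\operatorname{tr}P)\,u'VPVu\le\lambda\operatorname{tr}P,$$

and therefore $2u'VPu\le\lambda\operatorname{tr}P+|u|^2$. The lemma yields

$$(p-1)A\le mE[\lambda h\operatorname{tr}P]+U\le m(T-H)+U.\tag{2.10}$$

The second step uses (2.9) and the inequality $-h/t\le\dot h$, which holds because $th(t)$ is nondecreasing.

Now multiply (2.10) by $2(m-1)$ and subtract $m$ times (2.8). The result is

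$$[(p-2)(m-2)-2]A\le m^2(T-2H)-2U.$$

By (2.5), this is (2.3). Part (a) is proved.

*Comparison with Gleser's constant.* Let $v_{22}$ be the $(2,2)$ entry of $V$, and put

$$v_1=(V^{-1})_{11},\qquad v_2=(V^{-2})_{11},\qquad R=n^*(2v_1\operatorname{tr}V^{-1}-4v_2).$$

Let $\mu_k$ equal $v_{22}$ when $R<k/n^*$, and $\lambda_1(V)$ otherwise. Gleser's equation (2.27) involves the minimum of two ratios, one of which is

$$\tau_0(k)/\tau_0'(k)=E[R\mu_k/v_1]\big/E[\mu_k/v_1].$$

We need only the following consequence of it. If $k=k_{n,p}>0$ and $a=k/n^*$, then

$$E[(R-a)\mu_k/v_1]\ge0.\tag{2.11}$$

(As printed, his (2.27) has $k$ on the left where his (2.25) calls for $k/n^*$, and a nonnegative term of $\tau_0'$ is repeated. Since $n^*\ge1$, (2.11) follows whether or not these apparent misprints are corrected.)

Because $\lambda_1(V)\le v_{22}$, replacing $\mu_k$ by $v_{22}$ can only increase the integrand in (2.11). Moreover $1/v_1$, the squared residual of $z_1$ on the other columns, is $\chi^2_m$ and independent of $v_{22}\sim\chi^2_n$. Hence

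$$anm\le E[v_{22}R/v_1].$$

Let $P$ correspond to the hyperplane orthogonal to the first coordinate vector. By (2.9), $\operatorname{tr}P=\operatorname{tr}V^{-1}-v_2/v_1$, so that $R/v_1=n^*(4\operatorname{tr}P-2\operatorname{tr}V^{-1})$. Apply Lemma 2.1 to $F=v_{22}$, on the whole space and on this hyperplane. The gradient term equals $2$ in both cases, so

$$n^*E[v_{22}\operatorname{tr}V^{-1}]=np-2,\qquad (n^*+1)E[v_{22}\operatorname{tr}P]=n(p-1)-2.$$

It follows that

$$anm\le2n\Big[p-2-\frac{2(p-1)}{n^*+1}\Big]-\frac{4(n^*-1)}{n^*+1}<2n\Big[p-2-\frac{2(p-1)}{m}\Big]=\frac{nmK_{n,p}}{n^*}.$$

Thus $k_{n,p}<K_{n,p}$, which proves (b). □

Table 1 compares the two constants.

**Table 1.** *Values of $K_{n,p}$, truncated to two decimals. Gleser's simulated $k_{n,p}$ is in parentheses, with a dash where he reports no positive value.*

| $p$ | $n=10$ | $n=20$ | $n=30$ |
|---|---|---|---|
| 3 | 0.75 (–) | 1.38 (0.87) | 1.59 (1.26) |
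| 5 | 2.22 (0.21) | 4.37 (3.39) | 4.97 (4.28) |
| 10 | | 10.41 (6.80) | 12.92 (10.22) |
| 15 | | 11.11 (–) | 19.68 (14.19) |
| 20 | | | 23.80 (14.52) |

## 3. Remarks

The proof of (a) rests on the three relations (2.5), (2.8) and (2.10). It needs no correlation inequality, minimization over $\Sigma$, implicit equation or simulation. The hyperplane helps because the direction $ZP$ leaves $t$ unchanged to first order, so $h$ is not differentiated in the second use of the lemma. The sign of $H$ is never used, which is why condition (iii) can be dropped. Part (b) serves only to recover Gleser's formulation.

The constant $K_{n,p}$ is positive exactly when $(p-2)n^*>2$. This means $n\ge7$ for $p=3$ or $4$, and $n\ge p+2$ for $p\ge5$. For fixed $p$, it tends to the James–Stein bound $2(p-2)$ as $n\to\infty$. We do not assert that it is best possible for finite $n$.

The steps (2.2) and (2.5) come from Berger et al. (1977) and Gleser (1979), and the monotonicity condition on $th(t)$ is that of Baranchik (1970). Deriving Wishart identities from Stein's identity for the normal data matrix is also a known device; see Lemma 3 of Chételat and Wells (2012) and the references given there. The full texts of Berger and Haff (1983) and Gleser (1986) were not available to us, so the detailed comparison above is with Gleser (1979) only. We claim no priority for the removal of simulation or for the constant (1.3). What is offered here is the argument (2.7)–(2.10), together with the proof that it covers all of Gleser's range.

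## References

[1] Baranchik, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.* **41** 642–645.

[2] Berger, J., Bock, M. E., Brown, L. D., Casella, G. and Gleser, L. (1977). Minimax estimation of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. *Ann. Statist.* **5** 763–771.

[3] Berger, J. and Haff, L. R. (1983). A class of minimax estimators of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. *Statist. Decisions* **1** 105–129.

[4] Chételat, D. and Wells, M. T. (2012). Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$. *Ann. Statist.* **40** 3137–3160.

[5] Gleser, L. J. (1979). Minimax estimation of a normal mean vector when the covariance matrix is unknown. *Ann. Statist.* **7** 838–846.

[6] Gleser, L. J. (1986). Minimax estimators of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. *Ann. Statist.* **14** 1625–1633.

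[7] Haff, L. R. (1979). An identity for the Wishart distribution with applications. *J. Multivariate Anal.* **9** 531–544.

[8] Khatri, C. G. (1966). A note on a MANOVA model applied to problems in growth curve. *Ann. Inst. Statist. Math.* **18** 75–86.

[9] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.
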